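# Untestable Implications of Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural equation model is usually called testable when it has positive degrees of freedom, that is, when it implies equality constraints. We determine how many observations such a test can require. Consider Gaussian data, a model with $p$ variables, $m$ path coefficients and $d\ge1$ degrees of freedom, and tests that hold their level over the whole model. For every such model, $\mathrm{poly}(p)\,9^{m/d}$ observations give power against 99% of all correlation matrices. Our main result is that the exponent is optimal up to a constant factor, even if power is required against only one well-conditioned alternative. For all $d$ and $\ell$, we construct a recursive, locally identifiable model with exactly $d$ degrees of freedom and $O(d\ell)$ variables and coefficients that reproduces *every* correlation matrix to within $p2^{-\ell}$. A second construction does the same with $(d\ell)^{1/2+o(1)}$ variables and no such bound on the number of coefficients. It follows that for $d\le p^{2-b}$, with $b>0$ fixed, the worst-case sample size is $\exp(p^{2-o(1)}/d)$. The fits use very large coefficients, and we do not settle the case of half-trek identifiable models.

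## Introduction

A structural equation model (SEM) earns credibility by surviving tests that it could have failed. The standard measure of its exposure to failure is its degrees of freedom, the number of independent equality constraints that it places on the covariance matrix (Bollen 1989). The chi-square test examines these constraints together.

Chen, Tian, and Pearl (2014) argued for listing the constraints and testing them one at a time. They observed that a global test of a large model may miss an important violation, that local tests can have more power, and that an understanding of the constraints bears on the validity of the global test. They gave an algorithm that lists overidentifying constraints and asked whether it is complete.

Behind this program lies a more basic question. Suppose that we had every constraint of a model, and the best possible test. Could we then refute the model with a reasonable amount of data?

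We show that in general we could not. Some recursive, locally identifiable models have almost quadratically many degrees of freedom and yet come superpolynomially close to every correlation matrix. Their constraints are false for almost every distribution. But no valid test, local or global, can detect this with polynomially many observations unless the true correlation matrix is nearly singular. The obstacle is statistical, so unlimited computation does not remove it.

We also determine how far this can go. The governing quantity is $m/d$, the number of path coefficients per degree of freedom.

- Every model with $d\ge1$, recursive or not, is at distance at least $3^{-m/d}/\mathrm{poly}(p)$ from most correlation matrices (Theorem 1).
- For all $d$ and $\ell$, some recursive, locally identifiable model with $m/d=O(\ell)$ is within $p2^{-\ell}$ of all correlation matrices (Theorem 2).
- For Gaussian data, the worst-case sample size for refutation is therefore $\exp(\Theta(m/d))$ once $m/d$ exceeds a large multiple of $\log(2d)$. In terms of $p$ it is $\exp(p^{2-o(1)}/d)$ for $d\le p^{2-b}$ (Theorem 3 and Corollary 1).

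For example, a model with one constraint can need $\exp(p^{2-o(1)})$ observations. A model with $p^{1.9}$ constraints can still need $\exp(p^{0.1-o(1)})$.

## Related Work

The half-trek criterion (Foygel, Draisma, and Drton 2012) underlies the algorithm of (Chen, Tian, and Pearl 2014). Later work found more constraints (Chen, Kumor, and Bareinboim 2017), gave a generically complete list for half-trek identifiable graphs (van Ommen and Mooij 2017), and wrote constraints as determinants (Drton, Robeva, and Weihs 2020; van Ommen and Drton 2022). These papers describe the constraints. They do not bound the size of the violations.

The closest question is that of *fitting propensity* (Preacher 2006; Falk and Muthukrishna 2023). Simulations with random correlation matrices show that models with equal degrees of freedom can differ in their ability to fit arbitrary data. Theorem 1 bounds this ability for every mixed graph, and Theorem 2 shows that the exponent in the bound is attained up to a constant factor. The results give a precise role to ratios like the parsimony ratio of (James, Mulaik, and Brett 1982). We know of no earlier bounds of either kind.

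It is well known that a null hypothesis that approximates every alternative cannot be tested. This has been used in nonparametric problems (Canay, Santos, and Shaikh 2013; Shah and Peters 2020). Related limits are known for weak instruments (Dufour 1997) and distribution-free falsification (Müller, Luo, and Barber 2025). Our null hypothesis is a Gaussian model of positive codimension.

Several of our tools are borrowed. The degree argument follows (Heintz and Schnorr 1980), and tube volumes were applied to causal models in (Uhler et al. 2013). Encoding arithmetic by incidences goes back to von Staudt and (Mnëv 1988). Dörfler et al. (2024) encoded polynomial systems in an SEM with a covariance matrix chosen for the purpose, whereas our encoding must work near every covariance matrix. That a flexible family can store data as digits is folklore (see Piantadosi 2018). Our packing argument is that of (Behrend 1946) and (Ruzsa and Szemerédi 1978).

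## Preliminaries

Let $G=(V,D,B)$ be a mixed graph with $p=|V|$ variables and $m=|D|$ directed edges. Its SEM is $X=\Lambda^TX+\epsilon$. Here $\Lambda$ is supported on $D$, $I-\Lambda$ is invertible, and $\epsilon$ is centered Gaussian with positive definite covariance $\Omega$. Distinct errors may be correlated only if their variables are *siblings*, that is, joined in $B$. The model is *recursive* if $D$ has no cycle.

A positive definite matrix $\Sigma$ belongs to the model exactly when some such $\Lambda$ satisfies

$$[(I-\Lambda)^T\Sigma(I-\Lambda)]_{vw}=0\quad\text{for all non-siblings }v\ne w. \tag{1}$$

Let $q$ be the number of these unordered pairs. Put $N=p(p-1)/2$ and $P=N+p$.

**Definition 1.** *The* degrees of freedom *$d$ of $G$ is $P$ minus the dimension of the model. The graph is* locally identifiable *if the Jacobian of $(\Lambda,\Omega)\mapsto\Sigma$ has full column rank at some, and hence almost every, parameter value.*

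There are $P+m-q$ free parameters. Hence

$$d\ge q-m,\quad\text{with equality if $G$ is locally identifiable.}\tag{2}$$

The model is invariant under rescaling the variables, so we measure fit on correlations. Let $\mathcal C\subset\mathbb R^N$ be the set of positive definite correlation matrices, and let $M(G)$ consist of those in the model.

**Definition 2.** *The* distance *of a correlation matrix $R$ from the model, and the* largest misfit *of the model, are*

$$\operatorname{dist}(R,G)=\inf_{R'\in M(G)}\max_{v,w}|R_{vw}-R'_{vw}|,\qquad \operatorname{mis}(G)=\sup_{R\in\mathcal C}\operatorname{dist}(R,G).$$

Since $I\in M(G)$, we have $\operatorname{mis}(G)\le1$.

A test uses $n$ independent observations from $\mathcal N(0,\Sigma)$. It has *level* $\alpha$ if it rejects with probability at most $\alpha$ for every $\Sigma$ in the model.

**Definition 3.** *The* refutation size *$n^*(G)$ is the least $n$ for which some test of level $0.05$ has power at least $1/2$ against at least one $R\in\mathcal C$ whose least eigenvalue is at least $p^{-2}$.*

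This definition favors the tester, who may choose the alternative and tailor the test to it. Logarithms are natural, and implied constants are absolute.

## Bounding Fit via Degrees of Freedom

We first show that a constraint of moderate degree keeps a model away from most correlation matrices.

**Lemma 1.** *Suppose that a nonzero real polynomial of degree at most $\Delta$ in the $N$ correlations vanishes on $M(G)$. If $R$ is uniform on $\mathcal C$, then*

$$\Pr[\operatorname{dist}(R,G)\le\eta]\le32\,p^5\Delta\,\eta .$$

*Proof.* Let $T$ be the set of points within Euclidean distance $\eta'=\sqrt N\eta$ of the zero set of the polynomial. It contains every $R$ with $\operatorname{dist}(R,G)\le\eta$.

By (Basu and Lerario 2023, Theorem 1.1), $T$ occupies at most a fraction

$$16x\,\bigl(1+(4\Delta+1)\eta'/r\bigr)^{N-1},\qquad x=N\Delta\eta'/r,$$

of any ball of radius $r$. If $x\le1/32$, this is at most $16xe^{5x}\le32x$. Otherwise the bound $32x$ is trivial.

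Take $r=1/(2N)$, and let $\mathcal B$ be the ball of radius $r$ about the origin. The convex set $\mathcal C$ contains the ball of radius $1/2$ about the origin, so $\mathcal C+\mathcal B\subseteq(1+1/N)\mathcal C$. Averaging over the balls centered in $\mathcal C+\mathcal B$ gives

$$\operatorname{vol}(\mathcal C\cap T)\le32x\operatorname{vol}(\mathcal C+\mathcal B)\le32ex\operatorname{vol}(\mathcal C).$$

Finally, $32ex=64eN^{5/2}\Delta\eta\le32p^5\Delta\eta$. □

**Theorem 1.** *Let $G$ be any mixed graph with $d\ge1$. If $R$ is uniform on $\mathcal C$, then*

$$\Pr[\operatorname{dist}(R,G)\le\eta]\le128\,p^7\,3^{m/d}\,\eta .$$

*In particular, $\operatorname{mis}(G)\ge3^{-m/d}/(128p^7)$.*

*Proof.* We use two results on complex affine varieties.

- Each irreducible component of the zero set of $q$ polynomials of degree at most 3 has degree at most $3^q$. The closure of a linear projection of a variety has degree no larger than that of the variety (Heintz 1983).
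- The polynomials of degree at most $\Delta$, restricted to an irreducible variety $W$, span a space of dimension at most $\deg W\cdot\binom{\Delta+\dim W}{\dim W}$ (Chardin 1989).

Regard (1) as $q$ cubic equations in complex $(\Lambda,\Sigma)$. The solutions with $\det(I-\Lambda)\ne0$ form an open subset of the solution set. This subset is irreducible because it is parametrized by $(\Lambda,\Omega)$, so its closure is a component. The closure $W$ of its projection to $\Sigma$ is the Zariski closure of the model. Thus $\dim W=P-d$, and $\deg W\le3^q\le3^{m+d}$ by (2).

Let $\Delta=\lceil3P\cdot3^{m/d}\rceil\le4p^23^{m/d}$. Then

$$\binom{\Delta+P}{P}\Big/\binom{\Delta+P-d}{P-d}\ \ge\ (1+\Delta/P)^d\ >\ 3^{m+d}.$$

So some nonzero polynomial $f$ of degree at most $\Delta$ vanishes on the model. Passing to its real or imaginary part, we may take $f$ real.

For some positive diagonal matrix $H$, the polynomial $R\mapsto f(HRH)$ is nonzero on $\mathcal C$. It vanishes on $M(G)$ by scale invariance. Lemma 1 now gives the result. □

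## Fitting Every Correlation Matrix using a Recursive Model

We now show that the exponential factor in Theorem 1 is real, and that it can apply to all correlation matrices at once.

**Theorem 2.** *There is a constant $C$ such that, for all integers $d,\ell\ge1$, some recursive, locally identifiable graph $G$ with exactly $d$ degrees of freedom satisfies*

$$\operatorname{mis}(G)\le p\,2^{-\ell}.$$

*The graph can be chosen to satisfy either one of the following:*

*(a) $p\le Cd\ell$ and $m\le Cd\ell$;*

*(b) $p\le\sqrt{d\ell}\,\exp\bigl(C\sqrt{\log(2d\ell)}\bigr)$.*

*In both cases, $p$ can be raised to any larger value without changing $m$ or $d$.*

The idea is as follows. Equations (1) can have many isolated solutions, and choosing among them costs no degrees of freedom. We arrange for each choice to supply a binary digit, and for the digits to spell out the numbers that the constraints ask for. The difficulty is that each equation contains a covariance that we do not control. We overcome it with one very weak instrument, which forces many coefficients to be so large that these covariances become negligible.

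### Bilinear Systems

**Definition 4.** *A* scheme *consists of disjoint finite sets $E$, $\mathcal I$ and $\mathcal J$ of* coordinates, rows *and* columns*, a* support *$A_v\subseteq E$ for each row or column $v$, and a set $\mathcal L\subseteq\mathcal I\times\mathcal J$ of* links.

For a column $j$, let $P_j$ be the union of $A_j$ and the supports of the rows linked to $j$. The graph of the scheme has vertex set $E\cup\mathcal I\cup\mathcal J$.

- The parents of a row $i$ are $A_i$, and the parents of a column $j$ are $P_j$. Coordinates have no parents.
- All pairs are siblings, except the links and the pairs $\{a,j\}$ with $a\in P_j\setminus A_j$.

This graph is recursive, and

$$q-m=|\mathcal L|-\sum_{v\in\mathcal I\cup\mathcal J}|A_v|.$$

We call this number the *surplus*.

Fix $\Sigma$. For a link $(i,j)$, let $\beta_{ij}$ be the vector of regression coefficients of $X_i$ on $X_{P_j}$. Let $c_{ij}$ be the partial covariance of $X_i$ and $X_j$ given $X_{P_j}$. Changing $\sigma_{ij}$ changes $c_{ij}$ by the same amount, and changes no other $c$ and no $\beta$. Throughout, vectors indexed by subsets of $E$ are extended by zeros, and $e_a$ is the unit vector of coordinate $a$.

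**Lemma 2.** *A positive definite $\Sigma$ is in the model of the scheme if and only if there are $s_i\in\mathbb R^{A_i}$ and $t_j\in\mathbb R^{A_j}$ with*

$$c_{ij}+(\beta_{ij}+s_i)\cdot t_j=0\quad\text{for all }(i,j)\in\mathcal L.\tag{3}$$

*If the Jacobian of (3) in $(s,t)$ has full column rank at some solution, then the graph is locally identifiable. Both statements remain true if some links are replaced by bidirected edges and their equations are removed from (3).*

*Proof.* Write the error of row $i$ as $\epsilon_i=X_i+s_i\cdot X_E$. For a column $j$, put $t_j=\operatorname{Cov}(X_{P_j},\epsilon_j)$. This is an invertible affine function of the coefficients of $j$.

The error of a coordinate $a$ is $X_a$ itself. So the missing edges $a\leftrightarrow j$ say that $t_j$ is supported on $A_j$. For a link $(i,j)$ we have $A_i\subseteq P_j$, so $\operatorname{Cov}(\epsilon_i,\epsilon_j)$ is the left side of (3). Thus (3) is equivalent to (1).

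If a tangent vector $(\delta\Lambda,\delta\Omega)$ leaves $\Sigma$ fixed, then $\delta\Lambda$ solves the linearization of (1). The corresponding $(\delta s,\delta t)$ solves the linearization of (3). Full column rank gives $\delta\Lambda=0$, and then $\delta\Omega=0$. The argument treats each link separately, which gives the last statement. □

### Programs

We next consider (3) with the data $c$ and $\beta$ erased.

**Definition 5.** *A* program *is a scheme with a distinguished coordinate $0$ that lies in the support of every row. Some rows are marked* constant*. The* free entries *are the pairs $(i,a)$ with $i$ not constant and $a\in A_i\setminus\{0\}$. A set $O$ of free entries is marked as the* outputs.

*A* run *is a choice of $s_i\in\mathbb R^{A_i}$ and nonzero $t_j\in\mathbb R^{A_j}$ such that $s_i\cdot t_j=0$ on every link and every row entry that is not free equals 1.*

We need three properties.

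- A program is *balanced* if $|\mathcal L|$ equals the number of free entries plus $\sum_j(|A_j|-1)$.
- A run is *regular* if the linearized link equations, in the free entries and the $t_j$, force $\delta s=0$ and force each $\delta t_j$ to be a multiple of $t_j$.
- A program has *range* $K$ if every $y\in\{-K,\dots,K\}^O$ is the output vector of some regular run.

The next lemma turns a program into a model.

**Lemma 3.** *Consider a balanced program with range $K\ge1$ whose outputs involve $Q$ distinct coordinates. Let $1\le d\le|O|-Q-1$. For every $p\ge2|E|+|\mathcal I|+|\mathcal J|+Q+2$, there is a recursive, locally identifiable graph with $p$ variables, exactly $d$ degrees of freedom, and*

$$\operatorname{mis}(G)\le3p\sqrt{2/K}.$$

*Its number $m$ of directed edges does not depend on $p$. If all supports have bounded size, then $m=O(|E|+|\mathcal I|+|\mathcal J|+|\mathcal L|)$.*

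*Proof.* **The scheme.** Call the rows, columns and links of the program *old*. Add the following.

1. Two rows $*$ and $\star$ with empty supports. Link $*$ to every old column.
2. For each coordinate $a\ne0$, a column $g_a$ with support $\{0,a\}$. Link it to $*$, to $\star$, and to each constant row whose support contains $a$.
3. A column $o$ with support $\{0\}$, linked to every old row.
4. For each coordinate $a$ that occurs in an output, a column $r_a$ with support $\{a\}$. Link it to each $i$ with $(i,a)\in O$.
5. Enough rows with empty support and no links to reach $p$ variables.

The bound on $m$ follows from $|P_j|\le|A_j|+\sum_{i:(i,j)\text{ a link}}|A_i|$.

**Generic data.** Fix one regular run $(s^y,t^y)$ for each $y\in\{-K,\dots,K\}^O$. Call $\Sigma$ *generic* if the following hold.

(i) $c_{io}\ne0$ for each old row $i$, and $c_{*j}\ne0$ for each old column $j$.

(ii) For each $a\neq0$, the equations of the links $(*,g_a)$ and $(\star,g_a)$ have a unique solution $t_{g_a}$, and both of its entries are nonzero. We write $t_{g_a}=\kappa_a(\gamma_ae_0-e_a)$ and put $\gamma_0=1$.

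(iii) $\sum_a(\beta_{*j})_a\,t^y_{ja}/\gamma_a\ne0$ for each $y$ and each old column $j$.

These conditions require finitely many rational functions of $\Sigma$ to be nonzero, and none of these functions vanishes identically. For (i) this is clear. The vectors $\beta_{*g_a}$ and $\beta_{\star g_a}$ can be varied freely, so the $2\times2$ system in (ii) is nonsingular for almost every $\Sigma$. With all $\beta$ fixed, varying $c_{*g_a}$ and $c_{\star g_a}$ then moves $t_{g_a}$ freely, and independently for different $a$. This gives (ii). It also gives (iii), since $t^y_j\ne0$ and the entries of $\beta_{*j}$ on $A_j$ are nonzero for almost every $\Sigma$. So generic matrices are dense.

**Solving the equations.** Let $\Sigma$ be generic, and let $t_{g_a}$ be as in (ii). For old rows $i$ and old columns $j$, substitute

$$t_o=\tau e_0,\qquad t_{r_a}=\frac{\tau\rho_a}{\gamma_a}e_a,\qquad s_{ia}=\frac{\gamma_a\theta_iu_{ia}}{\tau}\ \ (u_{i0}=1),\qquad t_{ja}=\frac{v_{ja}}{\gamma_a}.$$

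This is a smooth change of variables wherever $\tau$ and all $\theta_i$ are nonzero. Consider the links $(i,o)$, the links $(i,g_a)$ of constant rows, the old links, and the links $(*,j)$. After multiplying the second and third kinds by $\tau$, their equations read

$$\begin{aligned}
\theta_i+c_{io}+\tau(\beta_{io})_0&=0,\\
\theta_i\kappa_a\gamma_a(1-u_{ia})+\tau(c_{ig_a}+\beta_{ig_a}\cdot t_{g_a})&=0,\\
\theta_i\,u_i\cdot v_j+\tau(c_{ij}+\beta_{ij}\cdot t_j)&=0,\\
c_{*j}+\beta_{*j}\cdot t_j&=0.
\end{aligned}\tag{4}$$

Because the program is balanced, (4) is a square system in $(\theta,u,v)$. The only remaining links are the output links $(i,r_a)$, with equations

$$c_{ir_a}+\varphi_{ia}=0,\qquad \varphi_{ia}=\rho_a\bigl(\theta_iu_{ia}+\tau(\beta_{ir_a})_a/\gamma_a\bigr).\tag{5}$$

The only remaining unknowns are $\tau$ and the $\rho_a$. So the surplus is $|O|-Q-1$.

System (4) also makes sense at $\tau=0$. For each $y$, it has a solution there with $\theta_i=-c_{io}$, $u=s^y$, and $v_j$ a nonzero multiple of $t^y_j$. By (i) and (iii), the last line of (4) fixes this multiple.

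The Jacobian of (4) in $(\theta,u,v)$ is nonsingular at this solution. Indeed, consider a vector in its kernel. The first line gives $\delta\theta=0$. The second gives $\delta u_i=0$ for constant rows. The third, by regularity, gives $\delta u=0$ and makes $\delta v_j$ a multiple of $v_j$. The fourth then gives $\delta v_j=0$.

By the implicit function theorem, the solution extends smoothly to all small $\tau$. It depends on neither the $\rho_a$ nor the $c_{ir_a}$. Along it,

$$\varphi_{ia}=-\rho_a\,c_{io}\,y_{ia}+O(\tau).\tag{6}$$

**Approximation.** Let $R\in\mathcal C$ and $\delta=\sqrt{2/K}$. We may assume $3p\delta<1$. The matrix $R_1=(1-2p\delta)R+2p\delta I$ has least eigenvalue at least $2p\delta$, and all of its partial covariances lie in $[-1,1]$. We modify it in three steps.

First, change each $\sigma_{io}$ by at most $\delta$ so that $\delta\le|c_{io}|\le1$.

Second, make an arbitrarily small perturbation so that the matrix is generic.

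Third, put $\rho_a=\delta$ for all $a$. Up to the arbitrarily small effect of the second step, the numbers $\delta c_{io}z$ with $z\in\{-K,\dots,K\}$ have spacing at most $\delta$ and reach at least $K\delta^2=2$ in both directions. So we can choose $y$ with

$$|c_{ir_a}-\delta c_{io}y_{ia}|\le0.6\,\delta\quad\text{for all }(i,a)\in O.$$

Take $\tau\ne0$ small. By (6), changing each $\sigma_{ir_a}$ by less than $\delta$ makes (5) hold. This does not disturb (4).

The first and third steps change different entries. So each entry has moved from $R_1$ by less than $1.5\delta$, and the result is positive definite. By Lemma 2 it lies in the model. Its diagonal is arbitrarily close to 1, and rescaling it gives a point of $M(G)$ within $3p\delta$ of $R$.

**Local identifiability.** Since $|O|>Q$, some coordinate $a_0$ occurs in two outputs. Choose $y$ equal to 0 at one of them, $(i_0,a_0)$, and equal to 1 at every other output. Take a generic $\Sigma$ close to the identity, and put all $\rho_a=1$. Using (4), regard $\varphi$ as a function of $(\tau,\rho)$.

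We claim that $\Sigma$ can be chosen so that $\partial\varphi_{i_0a_0}/\partial\tau\ne0$ at $\tau=0$. The constants $c_{ij}$ of the old links enter (4) only in terms multiplied by $\tau$. Perturbing them affects neither genericity, nor the solution at $\tau=0$, nor the Jacobian there. It adds an arbitrary small vector to the $\tau$-derivative of the third line of (4).

The column of the Jacobian that belongs to the free entry $u_{i_0a_0}$ is supported on that line. Choose the added vector to be a small multiple of this column. Then the $\tau$-derivative of the solution changes in the entry $u_{i_0a_0}$ alone. Since $\theta_{i_0}\ne0$, the claim follows from (5).

At $\tau=0$, the gradient of $\varphi_{i_0a_0}$ is now nonzero in $\tau$ and zero in $\rho$. Each coordinate $a$ of an output occurs in some output with $y_{ia}=1$. The gradient of that $\varphi_{ia}$ in $\rho$ is a nonzero multiple of the unit vector of $\rho_a$. So the Jacobian of $\varphi$ has full column rank $Q+1$ at $\tau=0$, and hence for small $\tau$.

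Fix a small $\tau\ne0$, and change the $\sigma_{ir_a}$ so that (5) holds. These changes are small, because $\Sigma$ is near the identity, so $\Sigma$ stays positive definite. We now have a solution of (3). A vector in the kernel of its Jacobian has $\delta t_{g_a}=0$ by (ii). System (4) expresses $(\delta\theta,\delta u,\delta v)$ as a multiple of $\delta\tau$, and (5) then gives $\delta\tau=0$ and $\delta\rho=0$. So the Jacobian has full column rank.

Finally, keep a set of links whose gradients form a basis, together with $d$ other links. Replace the remaining links by bidirected edges. This only enlarges the model, so the bound on $\operatorname{mis}(G)$ persists. The new graph is locally identifiable by Lemma 2, and it has exactly $d$ degrees of freedom by (2). □

### A Program that Writes Integers

To save variables, we let one row or column take part in many digits. The following structure keeps the digits from interfering.

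**Definition 6.** *A $\nu\times k$* layout *has* cells *$e=(x,h)\in[\nu]\times[k]$, with* line *$x(e)=x$ and* label *$h$. It also has maps $a(\cdot)$ and $j(\cdot)$ from the cells onto sets $\mathcal A$ and $\mathcal H$, such that:*

*(i) $a(e)$ determines the label of $e$;*

*(ii) if $x(e')=x(e)$, $j(e'')=j(e)$ and $a(e')=a(e'')$, then $e'=e''=e$.*

*Its* size *is $\nu+k+|\mathcal A|+|\mathcal H|$.*

Taking two of the cells in (ii) to be equal shows that any two of $x(e)$, $a(e)$ and $j(e)$ determine $e$.

**Lemma 4.** *Consider a $\nu\times k$ layout of size $S$. Let $k$ and $L\ge2$ be powers of two, with $L$ dividing $\nu k$. Then there is a balanced program with range $2^{L-2}$, with $O(S)$ coordinates, rows and columns, and with*

$$|O|=\nu k/L,\qquad Q=\max(1,k/L).$$

*If $k=1$ and both maps are injective, then the supports have bounded size and there are $O(\nu)$ links.*

*Proof.* The coordinates are:

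- $0$ and $w$;
- $a^1,a^2,a^3,a^4$ for $a\in\mathcal A$;
- $z_h$ and $z'_h$ for $0\le h\le k$;
- $w_x$ for $2\le x\le\nu$.

Each line $x$ gives two non-constant rows $x$ and $\bar x$, whose supports initially are $\{0\}$. Each $j\in\mathcal H$ gives two columns $j$ and $\bar j$, whose supports initially are $\{w\}$. We normalize these columns by $t_w=-1$. At each stage below we add equally many unknowns and links, so the program is balanced.

**Adders.** For a coordinate $b$ and a nonempty set $T\subseteq E\setminus\{0,b\}$, the *adder* $\langle b;T\rangle$ is a column with support $T\cup\{b\}$. It is linked to $|T|$ new constant rows, with supports $\{0,a,b\}$ for $a\in T$.

These links say that $t_a+t_b=0$ for $a\in T$. This is also true when $b=0$. So they force $t$ to be a multiple of $e_b-\sum_{a\in T}e_a$, and their linearizations force the same on $\delta t$. Linking another row $i$ to the adder therefore imposes

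$$s_{ib}=\sum_{a\in T}s_{ia}.$$

We create one copy of each adder used below, shared by all rows that use it.

**Digits.** For each $a\in\mathcal A$, create constant rows with supports $\{0,w,a^1,a^3\}$ and $\{0,w,a^2,a^4\}$. For each cell $e$, with $x=x(e)$, $a=a(e)$ and $j=j(e)$, extend the supports and add links as follows.

| Vertex | Added to its support | Linked to |
|---|---|---|
| row $x$ | $a^1,a^2$ | $\langle0;\{a^1,a^2\}\rangle$, $j$, $\bar j$ |
| row $\bar x$ | $a^3,a^4$ | $\langle0;\{a^3,a^4\}\rangle$, $j$, $\bar j$ |
| column $j$ | $a^1,a^3$ | constant row $\{0,w,a^1,a^3\}$ |
| column $\bar j$ | $a^2,a^4$ | constant row $\{0,w,a^2,a^4\}$ |

Each cell contributes eight unknowns and eight links, and different cells contribute different ones. By condition (ii), the supports of $x$ and $j$ meet only in $a^1$. Likewise the pairs $(x,\bar j)$, $(\bar x,j)$ and $(\bar x,\bar j)$ meet only in $a^2$, $a^3$ and $a^4$, respectively. The coordinates added later will not change these intersections.

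Let $\xi_i$ and $\zeta_i$ be the row and column entries of this cell at $a^i$. Its eight equations are

$$\xi_1+\xi_2=\xi_3+\xi_4=\zeta_1+\zeta_3=\zeta_2+\zeta_4=1,\qquad \xi_i\zeta_i=0\quad(i=1,\dots,4).$$

They have the two solutions

$$\xi=(1,0,0,1),\ \zeta=(0,1,1,0)\qquad\text{and}\qquad\xi=(0,1,1,0),\ \zeta=(1,0,0,1).$$

At either solution, the linearized products force the four zero entries to stay fixed. The sums then fix the other four. So the *digit* $\xi_1=s_{x,a^1}$ can be chosen in $\{0,1\}$, independently for all cells, and the Jacobian is nonsingular for every choice.

**Running totals.** List the cells in lexicographic order and cut the list into *segments* of length $L$. For each cell $(x,h)$, with $a=a(x,h)$, add $z_h$ and $z'_h$ to the support of row $x$. Link $x$ to $\langle z'_h;\{z_h\}\rangle$, and also to

$$\langle a^1;\{z_h\}\rangle\ \text{ if the cell begins a segment},\qquad\langle a^1;\{z_h,z_{h-1},z'_{h-1}\}\rangle\ \text{ otherwise}.$$

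It remains to pass the total from one line to the next. For each $x\ge2$:

- add $w_x$ to the support of row $x-1$, and add $w_x,z_0,z'_0$ to that of row $x$;
- link $x-1$ to $\langle w_x;\{z_k\}\rangle$;
- link both $x-1$ and $x$ to a new column with support $\{0,w_x\}$, normalized by $t_{w_x}=1$;
- link $x$ to $\langle w_x;\{z_0\}\rangle$ and $\langle z'_0;\{z_0\}\rangle$.

These five links determine the five new unknowns in turn, and give $s_{x,z_0}=s_{x,z'_0}=s_{x-1,z_k}$.

In the order of the cells, every equation of this stage determines one new unknown, which appears with coefficient $\pm1$. So every choice of digits extends to a regular run.

The total $s_{x,z_h}$ equals the digit of the cell if the cell begins a segment. Otherwise it equals the digit minus twice the previous total. Declare $(x,z_h)$ an output when $(x,h)$ ends a segment. For a segment with digits $b_1,\dots,b_L$, the output is

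$$\sum_{i=1}^Lb_i(-2)^{L-i}.$$

These sums are distinct for distinct digit strings, and fill an interval of $2^L$ consecutive integers. The interval contains $[-2^{L-2},2^{L-2}]$, so the program has the stated range.

Segments end at the labels divisible by $L$ if $L\le k$, and at label $k$ otherwise. This gives the value of $Q$. By condition (i), the adders that involve $a^1$ are determined by $a$, so there are $O(S)$ adders. Each has at most three constant rows of its own. The remaining counts are immediate. □

### Choosing the Layout

*Proof of Theorem 2.* Let $L$ be the least power of two with $L\ge2\ell+7$. Suppose that we have a layout in which $\nu\ge4$ and $k$ are powers of two and $\nu k\ge4(d+1)L$.

Lemma 4 gives a program with $|O|\ge4(d+1)$ and $Q\le|O|/4$. Hence $|O|-Q-1\ge d$. Its range is at least $2^{2\ell+5}$, so Lemma 3 gives a graph with

$$\operatorname{mis}(G)\le3p\,2^{-\ell-2}\le p\,2^{-\ell}.$$

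Here $p$ can be any number above a constant multiple of the size of the layout.

For (a), take $k=1$ and $a(x,1)=j(x,1)=x$. Let $\nu$ be the least power of two with $\nu\ge4(d+1)L$. By Lemmas 3 and 4, both $p$ and $m$ can be taken to be $O(\nu)=O(d\ell)$.

For (b), let $r$ be the least positive integer with $2^{2r^2}\ge4(d+1)L$. Put $U=\{0,\dots,2^r-1\}^r$. The lines are the points $x\in U$, and the cells of line $x$ are the pairs $(x,v)$ with $v\in U$. The label of $(x,v)$ is $x+v$ reduced modulo $2^r$. Each line has each label exactly once, so $\nu=k=2^{r^2}$. Define

$$a(x,v)=(x+v,\ \|v\|^2),\qquad j(x,v)=(x+2v,\ \|v\|^2).$$

Condition (i) is clear. For (ii), let $e=(x,v)$, $e'=(x,v')$ and $e''=(x'',v'')$. The hypotheses give $v'+v''=2v$ and $\|v'\|=\|v''\|=\|v\|$. By strict convexity $v'=v''=v$, and then $x''=x$.

Each of $\mathcal A$ and $\mathcal H$ has at most $(3\cdot2^r)^r\cdot r4^r$ elements. So the layout has size $2^{r^2+O(r)}$. By minimality of $r$, we have $2^{r^2}\le\sqrt{d\ell}\,2^{O(r)}$ and $r=O(\sqrt{\log(2d\ell)})$. This proves (b). □

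By Lemma 1, every nonzero polynomial constraint on the correlations of these models has degree at least $2^\ell/(32p^6)$. For large $\ell$, their constraints therefore include no conditional independence and no vanishing tetrad.

## The Sample Size Needed to Refute a Model

The two geometric results translate directly into statements about tests.

**Theorem 3.** *Let the data be Gaussian, and let $0<\alpha,\gamma<1$.*

*(i) Let $G$ be any mixed graph with $d\ge1$. If $n\ge2^{19}p^{16}\,9^{m/d}/(\alpha\gamma^2)$, then some test of level $\alpha$ has power at least $1-\alpha$ against all but a fraction $\gamma$ of $\mathcal C$. Moreover,*

$$\log n^*(G)\le(m/d)\log9+O(\log p).$$

*(ii) Let $G$ be a graph from Theorem 2. Let $R\in\mathcal C$ have least eigenvalue at least $\mu$, and put $x=p^22^{-\ell}/\mu$. Every test of level $\alpha$ has power at most $\alpha+2x\sqrt n$ against $R$. In particular,*

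$$n^*(G)\ge4^\ell/(20p^8).$$

*If $x\le1/2$, then every sample whose correlation matrix is $R$ has a likelihood ratio chi-square statistic of at most $2nx^2$.*

*Proof.* (i) Put $\eta=\gamma\,3^{-m/d}/(128p^7)$. Reject when the sample correlation matrix $\hat R$, computed about the known mean zero, has $\operatorname{dist}(\hat R,G)>\eta/2$. The test is scale invariant, so we may assume unit variances.

Each sample second moment has variance at most $2/n$. By Chebyshev's inequality, all of them are within $\eta/4$ of their means with probability at least $1-32p^2/(n\eta^2)\ge1-\alpha$. In that event $\hat R$ is entrywise within $\eta/2$ of the true correlation matrix. So the test has level $\alpha$, and it has power at least $1-\alpha$ whenever $\operatorname{dist}(R,G)>\eta$. By Theorem 1, the latter fails on at most a fraction $\gamma$ of $\mathcal C$.

The matrices with least eigenvalue at least $p^{-2}$ form a fraction $(1-p^{-2})^N>1/2$ of $\mathcal C$. Taking $\gamma=1/2$ and $\alpha=0.05$ gives the bound on $n^*(G)$.

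(ii) The power bound is trivial if $x>1/2$, so assume $x\le1/2$. The proof of Theorem 2 gives $R'\in M(G)$ entrywise within $p2^{-\ell}$ of $R$. The eigenvalues $\omega_i$ of $R^{-1}R'$ satisfy $\sum_i(\omega_i-1)^2\le x^2$, so each is at least $1/2$. For $\omega\ge1/2$, both $\omega-1-\log\omega$ and $\omega^{-1}-1+\log\omega$ are at most $(\omega-1)^2/\omega\le2(\omega-1)^2$.

The Kullback–Leibler divergence of $\mathcal N(0,R')$ from $\mathcal N(0,R)$ is $\frac12\sum_i(\omega_i-1-\log\omega_i)\le x^2$. By Pinsker's inequality, the laws of the two samples are within $x\sqrt n$ in total variation. The test rejects with probability at most $\alpha$ under $R'$, which gives the power bound. Setting $\mu=p^{-2}$ gives the bound on $n^*(G)$.

The chi-square statistic is scale invariant and is an infimum over the model. Evaluating it at $R'$ bounds it by $n\sum_i(\omega_i^{-1}-1+\log\omega_i)\le2nx^2$. □

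**Corollary 1.** *There is a constant $C'$ with the following properties.*

*(a) For all $d\ge1$ and integers $\ell\ge C'\log(2d)$, some recursive, locally identifiable graph with $d$ degrees of freedom has $m/d=\Theta(\ell)$ and $\log n^*(G)=\Theta(m/d)$.*

*(b) Fix $b>0$. Let $p$ be sufficiently large and $1\le d\le p^{2-b}$. Among graphs with $p$ variables and $d$ degrees of freedom,*

$$\frac{p^2}{d}\,e^{-C'\sqrt{\log p}}\ \le\ \max_G\ \log n^*(G)\ \le\ C'\,\frac{p^2}{d}.$$

*The lower bound holds for a recursive, locally identifiable graph.*

*Proof.* For (a), use Theorem 2(a). When $C'$ is large, $\log p$ is an arbitrarily small fraction of $\ell$. Theorem 3 then gives

$$\ell\le\log n^*(G)\le(m/d)\log9+\ell/2,$$

and $m/d\le C\ell$.

For (b), the upper bound follows from Theorem 3(i), since $m\le p^2$ and $p^2/d\ge p^b$. For the lower bound, take $\ell=\lceil p^2e^{-C'\sqrt{\log p}}/d\rceil$. When $C'$ is large, the graph of Theorem 2(b) needs at most $p$ variables, and we raise their number to exactly $p$. Since $\ell\ge p^{b-o(1)}$, Theorem 3(ii) gives $\log n^*(G)\ge\ell$. □

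Taking $\ell=\lceil\log^2p\rceil$ in Theorem 2(b) gives the example mentioned in the introduction. It has $p^{2-o(1)}$ degrees of freedom, and its refutation size grows faster than any polynomial in $p$.

## Conclusion

Equality constraints alone do not make a linear SEM refutable with a reasonable sample. Polynomially many Gaussian observations always suffice against most alternatives when there are $O(\log p)$ path coefficients per degree of freedom. Beyond that point, a recursive and locally identifiable model can fit every correlation matrix so closely that no valid test has appreciable power against any well-conditioned alternative. A complete list of its constraints would not help.

The lower bound is a worst-case, asymptotic result. Our graphs are large, most of their errors are allowed to be correlated, and the fits use very large coefficients. We prove local identifiability, not global identifiability. The main remaining question is whether a half-trek identifiable model with $d\ge1$ can have superpolynomially small misfit. A negative answer would give a statistical guarantee for the constraints of (Chen, Tian, and Pearl 2014) in those models, one that equality constraints in general do not have.
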